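# When Does the Semi-Supervised Gibbs Algorithm Correct Its Pseudo-Labels?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the semi-supervised Gibbs algorithm corrects the errors of its teacher for networks of any depth and width with a Gaussian first layer, without consistency regularization. The data may be any mixture of clusters of effective dimension at least $d_*$, which is a condition on covariances only. The teacher may make arbitrary systematic errors, provided it has an advantage $\gamma>0$ on each cluster. One round on $m$ unlabeled points then gives test error $O(F(M)/(\gamma^2M))$, where $M=\min\{m,d_*\}$ and $F(M)/M$ is the standard bound for the Gibbs algorithm trained on $M$ *true* labels. For constant $\gamma$, no algorithm improves on this in the worst case by more than a logarithm. The proof rests on an inequality that is free of the architecture: a posterior needs $\Omega(d_*)$ nats to distinguish typical points of the same cluster. We also find the exact limit law of iterated pseudo-labeling. With two classes and a class-balance penalty, iteration makes the teacher unnecessary, and $O(\log(1/\varepsilon))$ labels give error $O((F(M)+1)/M)+\varepsilon$. For halfspaces on a Gaussian mixture, polynomially many rounds reach a limit that loses exactly one unit of signal-to-noise ratio.

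## 1 Introduction

Pseudo-labeling (Lee, 2013) is among the simplest methods of semi-supervised learning (SSL). A teacher labels a pool of unlabeled data, and a student is trained on the result. The student is often more accurate than the teacher. This needs an explanation, because the teacher's errors are a fixed function of the input, and a large network can represent that function.

He et al. (2022a) modeled the student by the Gibbs algorithm. They expressed its expected generalization error (gen-error), the gap between test and training error, through the information shared by the labeled and pseudo-labeled samples. They also asked how $m$ pseudo-labels compare with $m$ true labels, and noted that a small gap does not imply a small test error. Guarantees on the test error are known for linear or shallow students. For deep students, the existing guarantees impose or assume that predictions are stable under perturbations of the input (Wei et al., 2021; Lang et al., 2024).

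We show that for the Gibbs algorithm the necessary stability follows from the prior on the first layer. Our contributions are as follows.

- We prove that pseudo-labels from any weak teacher give the same risk bound as $\min\{m,d_*\}$ true labels, up to a factor $O(\gamma^{-2})$ (Theorem 1). Nothing is assumed about the later layers or about the pattern of the teacher's errors. The saturation at $d_*$ is unavoidable (Proposition 1).
- We derive this from an information inequality for the hidden representation under an arbitrary posterior (Theorem 2).
- We characterize the limit law and the gen-error of iterated pseudo-labeling (Proposition 3). In this limit, logarithmically many labels replace the teacher (Theorem 3).
- We apply the results to deep ReLU networks (Corollary 1), and compute the limiting error for halfspaces exactly (Theorem 4).

## 2 Related Works

**Pseudo-labeling with linear and shallow students:** Oymak and Gulcu (2020), He et al. (2022b) and Takahashi (2022) studied linear self-training on Gaussian mixtures. Frei et al. (2022) treated mixtures of two rotationally symmetric distributions. They showed that gradient-based linear self-training approaches the Bayes error once the teacher's error is below a small constant, which $O(d)$ labels ensure. Recent results concern random features (Wu et al., 2026) and linear regression, where Zeinalpour and Najafi (2026) find a gain for an intermediate range of $m$. We allow much more general students, data and teachers. In return, our algorithm is idealized and our general bound does not reach the Bayes error.

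**Pseudo-labeling with deep students:** Blum and Mitchell (1998) observed that a weak predictor acts as random label noise when there are two conditionally independent views. The works closest to ours replace the two views by expansion of the data distribution. Wei et al. (2021) add an adversarial input-consistency regularizer, and Lang et al. (2024) assume that the student is robust on average. We need one view, no expansion, and no robustness hypothesis.

**Information-theoretic tools:** Aminian et al. (2021) computed the gen-error of the supervised Gibbs algorithm. We use a standard PAC-Bayes inequality (Zhang, 2006; Catoni, 2007) and the entropic Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009). Theorem 2 is related in spirit to lower bounds for rotation-invariant learners (Ng, 2004) and to the law of robustness (Bubeck and Sellke, 2021). Coker et al. (2022) control the predictions of wide networks by a KL divergence, for mean-field posteriors. The limit law in Section 5 is a coupled-replica measure of the kind studied by Baldassi et al. (2016). Qiu et al. (2026) relate a different Gibbs sampler, on labelings, to pseudo-labeling.

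## 3 Pseudo-Label Correction Via The Gibbs Algorithm

### 3.1 Problem Formulation

Features lie on the unit sphere of $\mathbb R^d$ and labels lie in $[K]$. The labeled set $S_{\rm l}$ consists of $n$ i.i.d. copies of $(X,Y)$. The unlabeled set $S_{\rm u}$ consists of $m$ further i.i.d. features. A *teacher* is any kernel $P_{\hat Y|X,S_{\rm l}}$ with values in $[K]\cup\{\perp\}$, where $\perp$ means abstention. Applying it independently to the points of $S_{\rm u}$ gives $\hat S_{\rm u}$.

A hypothesis $w$ defines a classifier $h_w$. Write $L_{\rm E}(w,S)$ for its average 0–1 loss on $S$, and $L_{\rm P}(w)=\Pr(h_w(X)\ne Y)$. For a distribution $\rho$ on hypotheses, $L_{\rm P}(\rho)$ and similar expressions denote averages over $\rho$. The Gibbs algorithm of He et al. (2022a), with prior $\pi$, inverse temperature $\alpha$ and mixing weight $\eta$, draws $W$ from

$$
P_{W|S_{\rm l},\hat S_{\rm u}}(dw)\propto \pi(dw)\,e^{-\beta L_{\rm E}(w,S_{\rm l})-\tau L_{\rm E}(w,\hat S_{\rm u})},\qquad \beta=\frac{\alpha}{1+\eta},\quad \tau=\frac{\alpha\eta}{1+\eta}. \tag{1}
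$$

**The student.** Throughout, $w=(v,A)$ and

$$h_w(x)=g(v,Ax).$$

Under $\pi$, the matrix $A\in\mathbb R^{N\times d}$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of $v$. The width $N$, the measurable map $g$, and the prior of $v$ on a standard Borel space are arbitrary. Scalings, biases and all later layers are part of $g$ and $v$.

We measure the difficulty of the true labels by the free energy

$$
F(\alpha):=-\log\mathbb E_\pi e^{-\alpha L_{\rm P}(w)}=\min_\rho\{\alpha L_{\rm P}(\rho)+D(\rho\|\pi)\}, \tag{2}
$$

where $D$ is the KL divergence. The function $F$ is nondecreasing. If hypotheses with error at most $\varepsilon$ have prior mass $e^{-k}$, then $F(\alpha)\le k+\alpha\varepsilon$.

**The data and the teacher.** The *effective dimension* of a distribution $Q$ on the sphere with covariance $\Sigma$ is

$$d_{\rm eff}(Q):=(\operatorname{tr}\Sigma)^2/\|\Sigma\|_{\rm op},$$

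with value $0$ if $\Sigma=0$. It is $\Omega(d)$ when the total variance is $\Omega(1)$ and every direction has variance $O(1/d)$. No density or connectivity is needed; the uniform law on $d$ orthonormal vectors is an example.

Let $J$ be any latent *cluster* variable that determines the label, $Y=y(J)$. Clusters may overlap, and there may be infinitely many. Let $Q_j$ be the law of $X$ given $J=j$. Fix $\gamma\in(0,1]$ and $d_*>0$. Given $S_{\rm l}$, call cluster $j$ *good* if $d_{\rm eff}(Q_j)\ge d_*$ and

$$
\Pr(\hat Y=y(j)\mid J=j,S_{\rm l})\ge\Pr(\hat Y=k\mid J=j,S_{\rm l})+\gamma\quad\text{for all }k\in[K]\setminus\{y(j)\}.
$$

Let $b(S_{\rm l})$ be the mass of the remaining clusters, and let $b=\mathbb E\,b(S_{\rm l})$. The algorithm does not know the clusters.

### 3.2 Main Results

**Theorem 1.** *If $0<\tau\le\gamma\min\{m/8,\ d_*/1600\}$, then the Gibbs algorithm (1) satisfies*

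$$
\mathbb E\,L_{\rm P}(W)\le\frac{4F(\alpha)}{\gamma\tau}+\frac{6b}{\gamma}.
$$

*In particular, let $M=\min\{m,d_*\}$, $\eta\ge1$ and $\tau=\gamma M/1600$. Then*

$$
\mathbb E\,L_{\rm P}(W)\le \frac{6400}{\gamma^2}\cdot\frac{F(M)}{M}+\frac{6b}{\gamma}. \tag{3}
$$

The proof is in Appendix A. The constants have not been optimized. The architecture enters only through $F$, which involves neither the teacher nor the pseudo-labels. In the binary case, the teacher may be wrong on an adversarially chosen 49% of every cluster.

The theorem rests on the following inequality. Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ be the squared Hellinger distance.

**Theorem 2.** *Let $\rho$ be any distribution on hypotheses, and let $\rho_x$ be the law of $(v,Ax)$ under $\rho$. For every distribution $Q$ on the sphere with $d_{\rm eff}(Q)>0$, there is a probability measure $R$ such that*

$$
\mathbb E_{X\sim Q}\,H^2(\rho_X,R)\le\frac{80\,D(\rho\|\pi)}{d_{\rm eff}(Q)}. \tag{4}
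$$

The proof is in Appendix B. The order is sharp: take $N=1$, $Q$ uniform and $\rho=\mathcal N(te_1,I)$ with $t^2\le d$.

The pair $(v,Ax)$ determines every activation of the network, and $\rho$ may couple the layers arbitrarily. Hence a posterior with $D(\rho\|\pi)\ll d_*$ treats typical points of a cluster alike in distribution. It cannot single out the points on which the teacher errs, so it fits the pseudo-labels best by predicting the plurality label of each cluster.

#### 3.2.1 Special Cases and Extensions

- **Case 1 (teachers that overfit):** Theorem 1 holds however large $I(\hat S_{\rm u};S_{\rm l})$ is. Since $L_{\rm E}\ge0$, it also bounds the gen-error. He et al. (2022a) propose choosing the teacher that minimizes this mutual information. For the test error, (3) suggests maximizing $\gamma$.
- **Case 2 (confidence thresholds):** A teacher that labels a fraction $\gamma$ of each cluster correctly and abstains elsewhere has advantage $\gamma$. The bound includes the region that the teacher never covers.
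- **Case 3 (other losses):** Suppose all clusters have effective dimension at least $d_*$. Let $\hat Y'$ be the pseudo-label of an independent point from the cluster of a fresh point $X$. For any $\rho$ and any loss $\ell$ with values in $[0,1]$,
$$|\mathbb E\,\ell(v,AX,\hat Y)-\mathbb E\,\ell(v,AX,\hat Y')|\le18\sqrt{D(\rho\|\pi)/d_*}.$$
To see this, replace $\rho_X$ by $R$ in both terms and bound total variation by $H$. Systematic errors therefore act on the student as independent label noise does.

#### 3.2.2 Pseudo-Labels vs. True Labels

With $M$ true labels and $\alpha=M/2$, the supervised Gibbs algorithm has expected error at most $4F(M)/M$ (Lemma 1 with $\theta=1/2$). When $b=0$, (3) is the same bound up to a factor $O(\gamma^{-2})$.

Some restriction on $\tau$ is needed. Suppose that the teacher and the student are halfspaces and that $m/d$ and $\eta$ are large. Then the empirical risk minimizer, which corresponds to $\alpha\to\infty$, approximately reproduces the teacher and inherits its error.

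### 3.3 A Matching Lower Bound

The bound (3) stops improving at $m=d_*$. The same is true of every algorithm.

**Proposition 1.** *Let $M=\min\{m,d_*\}$ and $n\le M$, let $1\le k\le M$ be an integer, and let $d$ be large enough. For every algorithm with input $(S_{\rm l},\hat S_{\rm u})$, there are a binary distribution and a teacher such that:*

1. *all clusters are good with $\gamma=1/2$;*
2. *some halfspace has zero error, and the Gaussian prior on halfspaces has $F(\alpha)\le1+4k\log\alpha$ for all $\alpha\ge1$;*
3. *the expected error of the algorithm is at least $k/(40M)$.*

The proof is in Appendix C. On these instances, (3) gives $O(k\log(2M)/M)$.

## 4 An Application to Deep ReLU Networks

We now bound $F$ for networks of finite width. Suppose $g(v,cz)=g(v,z)$ for all $c>0$. This holds for a ReLU network without biases that predicts its largest output.

**Proposition 2.** *Suppose a matrix $A^*$ and a set $\mathcal V$ have the following property. With probability at least $1-\varepsilon_0$ over $(X,Y)$, we have $g(v,A^*X+\zeta)=Y$ for all $v\in\mathcal V$ and all $\|\zeta\|\le1$. Then for every $\varepsilon\in(0,1)$,*

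$$F(\alpha)\le\log\frac1{\pi(v\in\mathcal V)}+\Big(N+2\log\frac1\varepsilon\Big)\|A^*\|_{\rm F}^2+\alpha(\varepsilon_0+\varepsilon).$$

Fix such a ReLU architecture, of any depth, with Gaussian priors on all layers. Fix finitely many labeled unit vectors $c_j$ that it can classify correctly without ties. They need not be linearly separable. Embed them isometrically in $\mathbb R^d$ in an unknown way, and let

$$
X=\frac{\Delta c_J+Z}{\|\Delta c_J+Z\|},\qquad Z\sim\mathcal N(0,I_d). \tag{5}
$$

**Corollary 1.** *There are $c,C>0$, depending only on the architecture, its prior and the fixed configuration, such that the following holds for $2\le\Delta\le\sqrt d$. Every cluster has effective dimension at least $cd$, and $F(2d)\le Cd\log\Delta/\Delta^2$. For $m\ge d$, $\eta\ge1$, $\tau=c\gamma d/1600$ and any teacher with advantage $\gamma$ on every cluster,*

$$\mathbb E\,L_{\rm P}(W)\le\frac{C\log\Delta}{\gamma^2\Delta^2}.$$

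Both statements are proved in Appendix D. A separation $\Delta$ that is independent of $d$ suffices for any given accuracy, although the noise has norm about $\sqrt d$.

## 5 Iterating The Gibbs Algorithm Without A Teacher

Chapelle et al. (2006, Chapter 1) remark that self-training by empirical risk minimization with the 0–1 loss leaves the classifier unchanged. We show that at positive temperature it finds the classes.

Let the labels be $\pm1$, and let each student be the next teacher. Write $\mathrm{dis}_{\rm u}(w,w')$ for the fraction of $S_{\rm u}$ on which $h_w$ and $h_{w'}$ differ. For a prior $\pi_{\rm u}$ that may depend on $S_{\rm u}$, let $\mu\propto\pi_{\rm u}e^{-\beta L_{\rm E}(\cdot,S_{\rm l})}$ be the supervised Gibbs posterior. Starting from $W_0\sim\mu$, repeated use of (1) gives a Markov chain $(W_t)$ with kernel

$$\Gamma(w,dw')\propto\mu(dw')\,e^{-\tau\,\mathrm{dis}_{\rm u}(w,w')}.$$

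**Proposition 3.** *Given the data, let $(W,W')$ have the law*

$$\nu(dw,dw')\propto\mu(dw)\,\mu(dw')\,e^{-\tau\,\mathrm{dis}_{\rm u}(w,w')}.$$

*The law of $W_T$ is within $(1-e^{-\tau})^T$ of that of $W$ in total variation. For $\beta>0$,*

$$\mathbb E[L_{\rm P}(W)-L_{\rm E}(W,S_{\rm l})]=\frac{I_{\rm SKL}(W,W';S_{\rm l}\mid S_{\rm u})}{2\beta}\in\Big[0,\frac\beta n\Big],$$

*where $I_{\rm SKL}$ is the symmetrized KL information.*

The one-round formula of He et al. (2022a, Theorem 1) contains an additional log-partition term. No such term appears here.

To exclude constant classifiers, we use a class-balance penalty. Let $B(w)=1$ if $h_w$ gives the same label to more than $4/5$ of $S_{\rm u}$, and $B(w)=0$ otherwise. Take $\pi_{\rm u}\propto\pi e^{-\tau B}$. We also let $v$ include an independent fair sign that multiplies the output. This increases $F$ by at most $\log2$.

**Theorem 3.** *Suppose both classes have probability at least $2/5$ and effective dimension at least $d_*$. If $0<\tau\le\min\{m,d_*\}$ and $\beta\le n/2$, then, with a universal constant $C$,*

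$$\mathbb E\,L_{\rm P}(W_T)\le C\,\frac{F(\alpha)+1}{\tau}+e^{-\beta/4}+(1-e^{-\tau})^T.$$

Both results are proved in Appendix E. With $\beta=n/2$, the second term is $e^{-n/8}$. The labels serve only to name the two classes.

For example, take (5) with equally likely centers $\pm u$ and $n\le d\le m$. Every architecture in Corollary 1 then reaches error $O(\log\Delta/\Delta^2)+e^{-n/8}$ as $T\to\infty$. For fixed $\Delta$, a supervised learner needs $\Omega(d)$ labels to beat chance by a constant (Lelarge and Miolane, 2019).

### 5.1 An Application to Halfspaces

Theorem 3 uses a number of rounds that is exponential in $\tau$. For halfspaces, polynomially many suffice, and the limit is explicit. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *Consider (5) with equally likely centers $\pm u$, labeled $\pm1$, and fixed $\Delta>0$. Let $h_w(x)=\operatorname{sgn}\langle w,x\rangle$, $\pi_{\rm u}=\mathcal N(0,I_d)$, $\beta=0$, $\tau=d^3$, $m\ge d^8$ and $T\ge d^{14}$. As $d\to\infty$,*

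$$\min\{L_{\rm P}(W_T),\,1-L_{\rm P}(W_T)\}\longrightarrow\Phi\Big(-\sqrt{(\Delta^2-1)_+}\Big)\quad\text{in probability}.$$

The proof is in Appendix F. The Bayes error is $\Phi(-\Delta)$. In this regime, self-training from a random start thus loses exactly one unit of the signal-to-noise ratio $\Delta^2$, and it beats chance if and only if $\Delta>1$.

## 6 Concluding Remarks

Under a Gaussian first layer, imitating a teacher's errors inside a cluster costs a number of nats proportional to the effective dimension. When the true labels cost much less, the Gibbs student learns them at the supervised rate, whatever the rest of the network is.

Three questions remain. We have not shown that the factor $\gamma^{-2}$ is optimal. We do not know for which deep architectures the iteration converges in polynomially many rounds. Finally, our results concern exact Gibbs sampling. Inequality (6) below holds for every posterior, so it may also help in the analysis of noisy gradient methods.

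## References

- G. Aminian, Y. Bu, L. Toni, M. Rodrigues, G. Wornell (2021). An exact characterization of the generalization error for the Gibbs algorithm. *NeurIPS*.
- D. Bakry, I. Gentil, M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- C. Baldassi et al. (2016). Unreasonable effectiveness of learning neural networks. *PNAS* 113.
- A. Blum, T. Mitchell (1998). Combining labeled and unlabeled data with co-training. *COLT*.
- S. Bubeck, M. Sellke (2021). A universal law of robustness via isoperimetry. *NeurIPS*.
- E. Carlen, D. Cordero-Erausquin (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *GAFA* 19.
- O. Catoni (2007). PAC-Bayesian supervised classification. arXiv:0712.0248.
- O. Chapelle, B. Schölkopf, A. Zien, eds. (2006). *Semi-Supervised Learning*. MIT Press.
- B. Coker, W. Bruinsma, D. Burt, W. Pan, F. Doshi-Velez (2022). Wide mean-field Bayesian neural networks ignore the data. arXiv:2202.11670.
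- S. Frei, D. Zou, Z. Chen, Q. Gu (2022). Self-training converts weak learners to strong learners in mixture models. *AISTATS*.
- H. He, G. Aminian, Y. Bu, M. Rodrigues, V. Tan (2022a). How does pseudo-labeling affect the generalization error of the semi-supervised Gibbs algorithm? arXiv:2210.08188.
- H. He, H. Yan, V. Tan (2022b). Information-theoretic characterization of the generalization error for iterative semi-supervised learning. *JMLR* 23.
- H. Lang, D. Sontag, A. Vijayaraghavan (2024). Theoretical analysis of weak-to-strong generalization. arXiv:2405.16043.
- G. Lawler, A. Sokal (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. AMS* 309.
- D.-H. Lee (2013). Pseudo-label: the simple and efficient semi-supervised learning method for deep neural networks. *ICML Workshop*.
- M. Lelarge, L. Miolane (2019). Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792.
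- L. Lovász, M. Simonovits (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms* 4.
- A. Ng (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*.
- S. Oymak, T. Gulcu (2020). Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006.
- T. Qiu, A. Ismail, Z. He, S. Feng (2026). Self-improvement as coherence optimization: a theoretical account. arXiv:2601.13566.
- T. Takahashi (2022). The role of pseudo-labels in self-training linear classifiers on high-dimensional Gaussian mixture data. arXiv:2205.07739.
- C. Wei, K. Shen, Y. Chen, T. Ma (2021). Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*.
- D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli (2026). Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691.
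- A. Xu, M. Raginsky (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.
- M. Zeinalpour, A. Najafi (2026). An active-bottleneck mechanism for weak-to-strong generalization. arXiv:2609.33835.
- T. Zhang (2006). Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inf. Theory* 52.

## Appendix A. Proof of Theorem 1

We first recall a standard PAC-Bayes inequality.

**Lemma 1.** *Let $Z_1,\dots,Z_m$ be i.i.d., $|f(w,z)|\le1$ and $0<\theta\le1$. Write $\bar f(w)$ and $\hat f(w)$ for the population and sample means of $f(w,\cdot)$. For a fixed prior $\pi$ and any data-dependent $\rho$,*

$$\mathbb E\,\bar f(\rho)\le\mathbb E\Big[\hat f(\rho)+\theta\,\overline{f^2}(\rho)+\frac{D(\rho\|\pi)}{\theta m}\Big].$$

*Proof.* For $|a|\le1$ we have $e^{-a}\le1-a+a^2$. Hence $\mathbb E\exp\{\theta m(\bar f-\hat f-\theta\overline{f^2})(w)\}\le1$ for every $w$. Average over $\pi$, and apply the Donsker–Varadhan inequality and then Jensen's inequality. ∎

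Condition on $S_{\rm l}$. Attach to each unlabeled point its unobserved true label, so that the triples $Z_i=(X_i,Y_i,\hat Y_i)$ are i.i.d. Put

$$f(w,Z)=\mathbf 1\{h_w(X)\ne\hat Y\}-\mathbf 1\{Y\ne\hat Y\}.$$

Then $|f|\le\mathbf 1\{h_w(X)\ne Y\}$, so both $\bar f$ and $\overline{f^2}$ are at most $L_{\rm P}$.

**Step 1: every $\rho$ satisfies**

$$
\bar f(\rho)\ge\frac\gamma2L_{\rm P}(\rho)-\frac{800\,D(\rho\|\pi)}{\gamma d_*}-\frac32\,b(S_{\rm l}). \tag{6}
$$

Fix a good cluster $j$ with label $y$. In this step, expectations are over $X\sim Q_j$ and sums are over $k\in[K]\setminus\{y\}$. Let $p_x$ and $r$ be the images under $g$ of the measures $\rho_x$ and $R$ in Theorem 2. Define

$$e_j=\mathbb E\sum_kp_X(k),\qquad \delta_j=\mathbb E\sum_k\big(\sqrt{p_X(k)}-\sqrt{r(k)}\big)^2.$$

Here $e_j$ is the error of $\rho$ on the cluster. By data processing, $\delta_j\le80D(\rho\|\pi)/d_*$.

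Let $t_k(x)=\Pr(\hat Y=y\mid x)-\Pr(\hat Y=k\mid x)$. Then $\mathbb E\,t_k(X)\ge\gamma$ and $|t_k-\gamma|\le2$. The mean of $f$ on the cluster is $f_j=\mathbb E\sum_kp_X(k)t_k(X)$. Since $r$ does not depend on $X$,

$$f_j-\gamma e_j\ge\mathbb E\sum_k(p_X(k)-r(k))(t_k(X)-\gamma)\ge-2\,\mathbb E\sum_k|p_X(k)-r(k)|.$$

Now use $|p-r|\le2\sqrt p\,|\sqrt p-\sqrt r|+(\sqrt p-\sqrt r)^2$ and the Cauchy–Schwarz inequality:

$$f_j\ge\gamma e_j-4\sqrt{e_j\delta_j}-2\delta_j\ge\frac\gamma2e_j-\frac{10}\gamma\delta_j.$$

On any other cluster, $f_j\ge-1\ge\gamma e_j/2-3/2$. Averaging over $J$ proves (6).

**Step 2: the Gibbs posterior.** Let $\rho$ be the posterior (1). Apply Lemma 1 with $\theta=2\tau/m\le\gamma/4$, then apply (6) with $800\tau/(\gamma d_*)\le1/2$, and average over $S_{\rm l}$. This gives

$$
\mathbb E[\tau\hat f(\rho)+D(\rho\|\pi)]\ge\mathbb E\Big[\tau\bar f(\rho)-\frac{\gamma\tau}4L_{\rm P}(\rho)+\frac12D(\rho\|\pi)\Big]\ge\frac{\gamma\tau}4\,\mathbb E L_{\rm P}(\rho)-\frac32\tau b.
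$$

The functions $\hat f(w)$ and $L_{\rm E}(w,\hat S_{\rm u})$ differ by a term that does not depend on $w$. Therefore $\rho$ minimizes $\beta L_{\rm E}(\cdot,S_{\rm l})+\tau\hat f(\cdot)+D(\cdot\|\pi)$. Compare it with the minimizer $\rho^*$ in (2), which does not depend on the data, and use $L_{\rm E}\ge0$:

$$\mathbb E[\tau\hat f(\rho)+D(\rho\|\pi)]\le(\beta+\tau)L_{\rm P}(\rho^*)+D(\rho^*\|\pi)=F(\alpha).$$

The last two displays prove the first claim. For (3), note that $\alpha\le2\tau\le M$. ∎

## Appendix B. Proof of Theorem 2

For a random vector or matrix $G$, let $\mathcal D(G)$ be the KL divergence of its law from the standard Gaussian law. Let $\mathcal D(G\mid V)$ be the average of this quantity over the conditional laws given $V$. The next lemma is a form of the entropic Brascamp–Lieb inequality. We include its usual proof.

**Lemma 2.** *Let $G$ be a random $N\times k$ matrix, and let $\xi\sim\mathcal N(0,I_N)$ be independent of $G$. For every finite measure $\omega$ on the unit ball of $\mathbb R^k$,*

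$$\int\mathcal D\big(Gz+\sqrt{1-\|z\|^2}\,\xi\big)\,\omega(dz)\le\Big\|\int zz^\top\omega(dz)\Big\|_{\rm op}\mathcal D(G).$$

*Proof.* Assume $\mathcal D(G)<\infty$. Let $G_t=e^{-t}G+\sqrt{1-e^{-2t}}\,G'$, where $G'$ is an independent standard Gaussian matrix. Let $S_t$ be the relative score of $G_t$, that is, the gradient at $G_t$ of its log-density with respect to the Gaussian law. De Bruijn's identity (Bakry et al., 2014, Chapter 5) states that $\mathcal D(G)=\int_0^\infty\mathbb E\|S_t\|_{\rm F}^2\,dt$.

The law of $U_t=G_tz+\sqrt{1-\|z\|^2}\,\xi$ follows the same Ornstein–Uhlenbeck flow. By integration by parts, its relative score is $\mathbb E[S_tz\mid U_t]$. De Bruijn's identity and Jensen's inequality give $\mathcal D(U_0)\le\int_0^\infty\mathbb E\|S_tz\|^2dt$. Integrate against $\omega$. ∎

Write $\kappa=D(\rho\|\pi)$, which we may assume finite, and $\sigma^2=\|\Sigma\|_{\rm op}$. Write $\mathbb EX=s_0u$, where $u$ is a unit vector and $0\le s_0<1$. Decompose each point as

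$$x=su+\sqrt{1-s^2}\,z,\qquad z\perp u,\quad\|z\|=1,\qquad\text{and put}\quad t=\frac{s-s_0}{1-s_0}.$$

Then $\mathbb E\,t^2\le\sigma^2/(1-s_0)^2$. Let $R_s$ be the law of $(v,\ sAu+\sqrt{1-s^2}\,\xi)$, where $(v,A)\sim\rho$ and $\xi$ is an independent standard Gaussian vector. We take $R=R_{s_0}$.

**Step 1: directions orthogonal to the mean.** If $|t|\le1/2$, then $1-s^2\ge1-|s|\ge(1-s_0)/2$. The projection of $X$ on $u^\perp$ has mean zero, so

$$\big\|\mathbb E[zz^\top;\,|t|\le1/2]\big\|_{\rm op}\le\frac{2\sigma^2}{1-s_0}.$$

Let $A_\perp$ be the restriction of $A$ to $u^\perp$. Under $\pi$ it is standard Gaussian and independent of $(v,Au)$. The chain rule therefore gives $\mathcal D(A_\perp\mid v,Au)\le\kappa$ under $\rho$. By data processing, $D(\rho_x\|R_s)\le\mathcal D(A_\perp z\mid v,Au)$. Apply Lemma 2 conditionally on $(v,Au)$ to obtain

$$
\mathbb E\big[D(\rho_X\|R_s);\,|t|\le1/2\big]\le\frac{2\sigma^2\kappa}{1-s_0}. \tag{7}
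$$

**Step 2: the direction of the mean.** We claim that

$$
D(R_s\|R_{s_0})\le t^2\kappa\qquad\text{whenever }|t|\le1. \tag{8}
$$

Let $\xi_1,\xi_2$ be fresh standard Gaussian vectors, and rotate the pair $(Au,\xi_1)$:

$$U_1=\sqrt{s_0}\,Au+\sqrt{1-s_0}\,\xi_1,\qquad U_2=\sqrt{1-s_0}\,Au-\sqrt{s_0}\,\xi_1.$$

Under $\pi$, the vector $U_2$ is standard Gaussian and independent of $(v,U_1)$. Hence $\mathcal D(U_2\mid v,U_1)\le\kappa$ under $\rho$. Consider

$$\sqrt{s_0}\,U_1+\sqrt{1-s_0}\,\big(tU_2+\sqrt{1-t^2}\,\xi_2\big).$$

This is a combination of $Au,\xi_1,\xi_2$ whose squared coefficients sum to one. The coefficient of $Au$ is $s_0+(1-s_0)t=s$. Jointly with $v$, the combination thus has law $R_s$. Replacing the bracket by $\xi_2$ gives $R_{s_0}$. By data processing and Lemma 2 with $k=1$,

$$D(R_s\|R_{s_0})\le\mathcal D\big(tU_2+\sqrt{1-t^2}\,\xi_2\ \big|\ v,U_1\big)\le t^2\kappa.$$

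**Step 3: conclusion.** Recall that $H$ is a metric and that $H^2\le D$. For $|t|\le1/2$, (8) gives

$$H^2(\rho_x,R)\le2D(\rho_x\|R_s)+2t^2\kappa.$$

For $|t|>1/2$, observe that $\rho_x$ and $R$ both have divergence at most $\kappa$ from $\pi_v\otimes\mathcal N(0,I_N)$, where $\pi_v$ is the prior of $v$. Thus $H^2(\rho_x,R)\le4\kappa\le16t^2\kappa$. Together with (7), this yields

$$\mathbb E\,H^2(\rho_X,R)\le\frac{4\sigma^2\kappa}{1-s_0}+\frac{16\sigma^2\kappa}{(1-s_0)^2}\le\frac{20\sigma^2\kappa}{(1-s_0)^2}.$$

Finally, $\operatorname{tr}\Sigma=1-s_0^2\le2(1-s_0)$. ∎

## Appendix C. Proof of Proposition 1

Let $p=1/(16M)$, and take orthonormal vectors $e_0,\dots,e_k$. Define two *main* centers $\pm e_0/\sqrt{2k}$, with labels $\pm1$ and mass $(1-kp)/2\ge15/32$ each. Define $k$ *rare* centers $e_i/\sqrt2$, with mass $p$ each and independent uniform labels $\sigma_i\in\{\pm1\}$.

Draw a center $a$ and set $X=a+\sqrt{1-\|a\|^2}\,z$. Here $z$ is independent and uniform on $r\ge4d_*$ further orthonormal vectors and their negatives. The law of $X$ does not depend on $\sigma$.

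The vector $w^*=\sqrt{2k}\,e_0+\sqrt2\sum_i\sigma_ie_i$ satisfies $Y\langle w^*,X\rangle=1$ and $\|w^*\|^2=4k$. The distribution $\mathcal N(\sqrt{2\log\alpha}\,w^*,I)$ has error at most $1/\alpha$ and divergence $4k\log\alpha$ from the prior. This proves item 2.

**Case $m\le d_*$.** Let each center define a cluster. Its effective dimension is at least $r/2\ge d_*$. Let the teacher be perfect.

**Case $m>d_*$.** Let the clusters be the two classes. The teacher is correct on the main centers and outputs $+1$ on the rare ones. Its error on either class is at most $2/15$, so its advantage is at least $1/2$.

Each class covariance is block diagonal and has trace at least $1/2$. Its noise block has norm at most $1/r\le1/(4d_*)$. Within a class, each rare center has conditional mass at most $4p$. Taking second moments about the main center, the variance of the center block in a unit direction $q$ is at most

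$$4p\sum_{i=1}^k\Big(q_i^2+\frac{q_0^2}k\Big)\le4p=\frac1{4d_*}.$$

Hence both classes have effective dimension at least $d_*$.

In the first case, the input depends on $\sigma_i$ only if one of the $n+m\le2M$ points has center $i$. In the second case, it does so only if one of the $n$ labeled points has center $i$. Thus, with probability at least $7/8$, the label $\sigma_i$ remains uniform given the input. The error averaged over $\sigma$ is at least $\frac7{16}kp\ge k/(40M)$, and some $\sigma$ attains this bound. ∎

## Appendix D. Proofs for Deep ReLU Networks

**Proof of Proposition 2.** Let $t=\sqrt N+\sqrt{2\log(1/\varepsilon)}$. Obtain $\rho$ from $\pi$ by conditioning on $v\in\mathcal V$ and adding $tA^*$ to $A$. Then

$$D(\rho\|\pi)=-\log\pi(v\in\mathcal V)+t^2\|A^*\|_{\rm F}^2/2.$$

Under $\rho$ we have $Ax=t(A^*x+\xi/t)$ with $\xi\sim\mathcal N(0,I_N)$. Gaussian concentration gives $\Pr(\|\xi\|>t)\le\varepsilon$, so $L_{\rm P}(\rho)\le\varepsilon_0+\varepsilon$. Now apply (2). ∎

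**Proof of Corollary 1.** The map $Z\mapsto(\Delta c_j+Z)/\max\{\|\Delta c_j+Z\|,\sqrt d/2\}$ is $2/\sqrt d$-Lipschitz. It equals $X$ outside an event of probability at most $e^{-cd}$. The Gaussian Poincaré inequality then gives $\|\Sigma\|_{\rm op}\le C/d$. The part of $X$ orthogonal to $c_j$ is centered, and its second moment is bounded below because $\Delta\le\sqrt d$. Hence $d_{\rm eff}\ge cd$, and we may take $c\le1$.

Choose weights $(v_0,A_0)$ that classify the centers without ties, with $A_0$ vanishing on the orthogonal complement of their span. By continuity, there are $r>0$ and a neighborhood $\mathcal V$ of $v_0$ such that $g(v,A_0c_j+\zeta)=y(j)$ for all $v\in\mathcal V$ and $\|\zeta\|\le2r$.

Put $A^*=3\sqrt d\,A_0/(r\Delta)$. Then $A^*X+\zeta$ is a positive multiple of

$$A_0c_J+\frac{A_0Z}\Delta+\frac{r\|\Delta c_J+Z\|}{3\sqrt d}\,\zeta.$$

The condition of Proposition 2 therefore holds when $\|A_0Z\|\le r\Delta$ and $\|Z\|\le2\sqrt d$. This event fails with probability at most $C/\Delta^2$. Taking $\varepsilon=\Delta^{-2}$ gives $F(2d)\le Cd\log\Delta/\Delta^2$. The last claim follows from (3) with $d_*=cd$. ∎

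## Appendix E. Proofs for Iterated Pseudo-Labeling

**Proof of Proposition 3.** The measure $\nu$ is symmetric, and its conditional law given $w$ is $\Gamma(w,\cdot)$. Its marginal is therefore reversible for $\Gamma$. Since $\Gamma(w,\cdot)\ge e^{-\tau}\mu$, Doeblin's coupling gives the rate of convergence.

Let $\nu_0\propto(\pi_{\rm u}\otimes\pi_{\rm u})e^{-\tau\,\mathrm{dis}_{\rm u}}$, which depends only on $S_{\rm u}$. Then

$$
\nu\propto\nu_0\,e^{-\beta G},\qquad G(w,w')=L_{\rm E}(w,S_{\rm l})+L_{\rm E}(w',S_{\rm l}). \tag{9}
$$

Given $S_{\rm u}$, this is a supervised Gibbs algorithm on pairs, with empirical risk $G/2$ and inverse temperature $2\beta$. By symmetry, its gen-error equals that of $W$.

For a supervised Gibbs algorithm, the gen-error equals the symmetrized KL information divided by the inverse temperature (Aminian et al., 2021, Theorem 1). For losses in $[0,1]$, its square is at most the mutual information divided by $2n$ (Xu and Raginsky, 2017, Theorem 1). Since $I\le I_{\rm SKL}$, we get $\mathrm{gen}^2\le\beta\,\mathrm{gen}/n$ for each $S_{\rm u}$. Averaging over $S_{\rm u}$ completes the proof. ∎

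**Proof of Theorem 3.** By Proposition 3, it suffices to treat $(W,W')\sim\nu$. Put $\varepsilon=(F(\alpha)+1)/\tau$, and let $\mathrm{dis}_{\rm P}$ denote population disagreement. All constants are universal.

**Step 1: comparison.** The measure $\nu$ minimizes

$$\mathbb E_\nu\big[\beta G+\tau B(w)+\tau B(w')+\tau\,\mathrm{dis}_{\rm u}\big]+D(\nu\|\pi\otimes\pi).$$

If $L_{\rm P}(w)\le0.1$, then $\Pr(h_w(X)=1)\in[0.3,0.7]$. Hoeffding's inequality thus gives $\mathbb EB(w)\le10L_{\rm P}(w)+2e^{-m/50}$ for every fixed $w$. Also, $\mathrm{dis}_{\rm P}(w,w')\le L_{\rm P}(w)+L_{\rm P}(w')$.

At $\rho^*\otimes\rho^*$, where $\rho^*$ attains (2), the expected objective is therefore at most $22F(\alpha)+4\tau e^{-m/50}\le C\tau\varepsilon$. Every term of the objective is nonnegative, so

$$\mathbb EB(W)\le C\varepsilon,\qquad\mathbb E\,\mathrm{dis}_{\rm u}(W,W')\le C\varepsilon,\qquad\mathbb ED(\nu\|\pi\otimes\pi)\le C\tau\varepsilon.$$

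Lemma 1 on pairs, with $\theta=1/2$, and $\tau\le m$ give $\mathbb E\,\mathrm{dis}_{\rm P}(W,W')\le C\varepsilon$.

**Step 2: $W$ is nearly constant on each class.** Define

$$\iota(w)=\sum_y\Pr(Y=y)\min_k\Pr(h_w(X)\ne k\mid Y=y).$$

Fix $w$ and a class. Apply Theorem 2 to the conditional law $\nu(\cdot\mid w)$, and define $p_x$ and $r$ as in Appendix A. For $k=-h_w(x)$,

$$r(k)\le2p_x(k)+2\big(\sqrt{p_x(k)}-\sqrt{r(k)}\big)^2.$$

The class average of the left side is $\sum_kr(k)\Pr(h_w(X)\ne k\mid Y=y)$, which is at least the minimum in $\iota$. Consequently,

$$\iota(w)\le2\,\mathbb E_\nu[\mathrm{dis}_{\rm P}(w,W')\mid w]+\frac{160\,D(\nu(\cdot\mid w)\|\pi)}{d_*}.$$

The chain rule, Step 1 and $\tau\le d_*$ now give $\mathbb E\,\iota(W)\le C\varepsilon$.

**Step 3: $W$ is not nearly constant overall.** Let $\mathcal C$ be the set of $w$ that predict some label $k(w)$ with probability above $0.9$. Put $f(w,x)=\mathbf 1\{w\in\mathcal C,\ h_w(x)=k(w)\}$. Then $f^2=f$, $\bar f\ge0.9\cdot\mathbf 1_{\mathcal C}$ and $\hat f\le0.8\cdot\mathbf 1_{\mathcal C}+0.2B$. Lemma 1 with $\theta=1/18$ gives

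$$0.05\Pr(W\in\mathcal C)\le0.2\,\mathbb EB(W)+\frac{18}{m}\,\mathbb ED(\nu\|\pi\otimes\pi)\le C\varepsilon.$$

**Step 4: the sign.** Flipping the output signs of both hypotheses preserves $\nu_0$ and sends $G$ to $2-G$. By Jensen's inequality, the normalizer in (9) is at least $e^{-\beta}$.

Let $\mathcal E=\{L_{\rm P}(w)+L_{\rm P}(w')\ge3/2\}$. For a fixed pair in $\mathcal E$, Hoeffding's lemma gives $\mathbb E_{S_{\rm l}}e^{-\beta G}\le e^{-3\beta/2+\beta^2/(2n)}$. Since $\nu_0$ is independent of $S_{\rm l}$,

$$\Pr((W,W')\in\mathcal E)\le e^{-\beta/2+\beta^2/(2n)}\le e^{-\beta/4}.$$

**Step 5: conclusion.** The quantity $\iota(w)$ is the least probability that $h_w(X)$ differs from one of $Y$, $-Y$, $+1$, $-1$. If $\iota(w)<0.1$, it follows that $L_{\rm P}(w)=\iota(w)$, or $w\in\mathcal C$, or $L_{\rm P}(w)>0.9$. In the last case, either $(w,w')\in\mathcal E$ or $\mathrm{dis}_{\rm P}(w,w')>0.3$. Hence

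$$L_{\rm P}(w)\le10\,\iota(w)+\mathbf 1_{\mathcal C}(w)+4\,\mathrm{dis}_{\rm P}(w,w')+\mathbf 1_{\mathcal E}(w,w').$$

Taking expectations proves the theorem. ∎

## Appendix F. Proof of Theorem 4

Predictions depend only on directions. We may therefore take the prior to be uniform on the sphere and $X=Y\Delta u+Z$. Constants, including those in $\asymp$, depend only on $\Delta$.

The disagreement sets of pairs of halfspaces have VC dimension $O(d)$. Hence $\mathbb E\sup|\mathrm{dis}_{\rm u}-\mathrm{dis}_{\rm P}|\le C\sqrt{d/m}=o(1/\tau)$. We work on the event that this supremum is at most $1/\tau$, whose probability tends to one.

**Step 1: the stationary law.** By Proposition 3, the stationary law $\bar\nu$ has density proportional to

$$\Lambda(w)=\mathbb E_{w'}e^{-\tau\,\mathrm{dis}_{\rm u}(w,w')}\asymp\mathbb E_{w'}e^{-\tau\,\mathrm{dis}_{\rm P}(w,w')}.$$

Write $w'=w\cos\phi+z\sin\phi$. Here $z$ is uniform on the unit sphere of $w^\perp$, and $\phi\in[0,\pi]$ has density proportional to $\sin^{d-2}\phi$. As $w$ rotates toward $z$, its hyperplane sweeps probability mass at the rate

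$$a(w,z)=c_0\,e^{-\Delta^2\langle w,u\rangle^2/2}\,\psi(\Delta\langle z,u\rangle),\qquad\psi(s)=\frac{\mathbb E|s+Z_1|}{\mathbb E|Z_1|},$$

where $c_0$ is a numerical constant. This rate is the density of $\langle w,X\rangle$ at zero times the conditional mean of $|\langle z,X\rangle|$. It is Lipschitz and bounded above and below. Therefore $\mathrm{dis}_{\rm P}(w,w')\asymp\phi$ and $\mathrm{dis}_{\rm P}(w,w')=a(w,z)\phi+O(\phi^2)$.

It follows that, uniformly in $(w,z)$,

$$\int_0^\pi\sin^{d-2}\!\phi\;e^{-\tau\,\mathrm{dis}_{\rm P}}\,d\phi\asymp\int_0^\infty\phi^{d-2}e^{-\tau a\phi}\,d\phi=\frac{(d-2)!}{(\tau a)^{d-1}}.$$

Indeed, for $\phi\le C_1d/\tau$ the integrands have ratio $1+o(1)$, because $\tau\phi^2=O(1/d)$. The rest of either integral is at most $e^{-cC_1d/2}(d-2)!\,(2/(c\tau))^{d-1}$, which is negligible when $C_1$ is large.

Next, $\psi$ is even with $\psi(0)=1$ and $0\le\psi''\le1$, so $1\le\psi(s)\le e^{s^2/2}$. By Jensen's inequality, $\mathbb E_z\,\psi(\Delta\langle z,u\rangle)^{-(d-1)}\in[e^{-\Delta^2/2},1]$. Thus $\bar\nu$ is within constant factors of the probability measure

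$$\tilde\nu(dw)\propto e^{(d-1)\Delta^2\langle w,u\rangle^2/2}\,dw.$$

Under $\tilde\nu$, the overlap $q=\langle w,u\rangle$ has density proportional to $(1-q^2)^{(d-3)/2}e^{(d-1)\Delta^2q^2/2}$. The function $\log(1-t)+\Delta^2t$ on $[0,1)$ has the unique maximizer $(1-\Delta^{-2})_+$. By Laplace's method, $q^2$ converges to this value in probability. Since $L_{\rm P}(w)=\Phi(-\Delta q)$, the claimed limit holds under $\bar\nu$.

**Step 2: a Poincaré inequality for even functions.** On a hemisphere, write $w=u\cos\vartheta+z'\sin\vartheta$ with $\vartheta\in[0,\pi/2]$ and $z'\perp u$. This parametrization is 1-Lipschitz. Under $\tilde\nu$, the vector $z'$ is uniform on a sphere and independent of $\vartheta$. The log-density of $\vartheta$ is concave in $\sin^2\vartheta$, so the density is unimodal.

A unimodal density on an interval of length $\ell$ has Poincaré constant at most $\ell^2$. This follows by integrating the derivative from the mode and applying Cauchy–Schwarz. By tensorization and the comparison of $\bar\nu$ with $\tilde\nu$, every even Lipschitz function $f$ satisfies $\operatorname{Var}_{\bar\nu}f\le C\,\mathbb E_{\bar\nu}\|\nabla f\|^2$.

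Let $E_1,E_2$ be symmetric sets at distance at least $r$, and let $E_3$ be the complement of their union. Taking $f=\min\{1,\operatorname{dist}(\cdot,E_1)/r\}$ gives

$$
\bar\nu(E_3)\ge c\,r^2\,\bar\nu(E_1)\,\bar\nu(E_2). \tag{10}
$$

**Step 3: mixing up to sign.** We use the conductance method (Lovász and Simonovits, 1993). The kernel $\Gamma$ commutes with $w\mapsto-w$, so it defines a chain on the pairs $\{\pm w\}$. Let $r=c/\tau$ with $c$ small. Points within distance $r$ have $\tau\,\mathrm{dis}_{\rm u}\le2$, so their transition densities agree within a factor $e^4$.

For a symmetric set $E$ with $\bar\nu(E)\le1/2$, put

$$E_1=\{w\in E:\Gamma(w,E^c)<e^{-4}/2\},\qquad E_2=\{w\notin E:\Gamma(w,E)<1/2\}.$$

These sets are at distance at least $r$. By reversibility, the stationary flow out of $E$ is at least $e^{-4}\bar\nu(E_3)/4$. Either $\bar\nu(E_3)\ge\bar\nu(E)/2$, or else $\bar\nu(E_1)\ge\bar\nu(E)/2$ and $\bar\nu(E_2)\ge1/4$. In view of (10), the conductance is at least $c/\tau^2$ in both cases.

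Cheeger's inequality for reversible chains (Lawler and Sokal, 1988) bounds the spectral gap below by a constant times the squared conductance, here $c\,d^{-12}$. The kernel $e^{-\tau\,\mathrm{dis}_{\rm u}}$ is a product of positive semidefinite kernels, so $\Gamma$ has no negative spectrum. By Step 1, the initial law has density at most $e^{Cd}$ with respect to $\bar\nu$.

The law of $\{\pm W_T\}$ is therefore within $\exp(Cd-cTd^{-12})\to0$ of stationarity in total variation. The quantity in the theorem is even in $w$, so Step 1 completes the proof. ∎
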